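# Ground states of the thin film energy with slope selection: saturation energy and saturated profiles on a periodic cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the energy $\int_\Omega\big(\frac14(|\nabla\phi|^2-1)^2+\frac{\epsilon^2}{2}|\Delta\phi|^2\big)\,dx$ on a two-dimensional flat torus $\Omega$. We prove that its minimum is asymptotic to $\frac{2\sqrt2}{3}\epsilon|\Omega|/R$ as $\epsilon\to0$, where $R$ is the covering radius of the period lattice. For a square of side $L$ this is $\frac43L\epsilon$. A faceted surface of pyramids attains the limit. When the cell is a rectangle, every limit of minimizers has exactly one highest and one lowest point. These are half a diagonal apart, their heights differ by half the length of the diagonal, and all walls are parallel to the sides of the cell. No symmetry or regularity of the competitors is assumed. The proof follows a functional of Delaunay triangulations through the sublevel sets of the height.

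**Key words.** epitaxial growth, slope selection, saturation, Aviles–Giga energy, ground state, Delaunay triangulation

**AMS subject classifications.** 49J45, 35B36, 74K35, 52C20

## 1. Introduction

A standard model of epitaxial growth with slope selection [12] is the $L^2$ gradient flow of

$$E_\epsilon(\phi)=\int_\Omega\Big(\frac14\big(|\nabla\phi|^2-1\big)^2+\frac{\epsilon^2}{2}|\Delta\phi|^2\Big)dx. \tag{1.1}$$

Here $\Omega=\mathbb R^2/\mathcal L$ for a lattice $\mathcal L$, and the height $\phi\in H^2(\Omega)$ has mean zero. Mounds merge under this flow until their size reaches that of the cell. The energy then levels off.

Shen, Wang, Wang, and Wise [16] designed second-order convex splitting schemes that can follow this process to its end. On a square their computations finish with one hill and one valley, at an energy that appears proportional to $\epsilon$. They also point out that the final energy can be used to predict the saturation time. This leads to two questions. What is the constant of proportionality? Is the observed pattern forced by energy minimization, or could a finer pattern do better?

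That $\min E_\epsilon$ has order $\epsilon$ follows from the interpolation inequality of Kohn and Yan [11] and a sawtooth competitor. Since (1.1) is the Aviles–Giga energy, the cost of a single wall is also known [1, 2, 10], with matching constructions for $BV$ gradients [3, 15]. Minimizers have been identified for special domains and boundary data [9, 10, 13]. Those arguments use the boundary condition. On a torus, the total production of every entropy is zero, and the number, position, and direction of the walls are all free. To our knowledge the periodic constant has not been determined before.

Let $R=\max_x\operatorname{dist}(x,\mathcal L)$ be the covering radius.

**Theorem 1.1.** *For every lattice $\mathcal L\subset\mathbb R^2$,*

$$\lim_{\epsilon\to0}\frac{\min E_\epsilon}{\epsilon}=\frac{2\sqrt2}{3}\,\frac{|\Omega|}{R}. \tag{1.2}$$

*For a rectangle with sides $L_x,L_y$ the limit is $\frac{4\sqrt2}{3}L_xL_y(L_x^2+L_y^2)^{-1/2}$.*

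**Theorem 1.2.** *Let $\mathcal L$ be rectangular, and suppose that $E_\epsilon(\phi_\epsilon)/\epsilon$ tends to the value (1.2). Then a subsequence converges uniformly. After a translation, each such limit $\phi$ has the following properties.*

1. *Its minimum is attained only at the corners of the cell, and its maximum only at the center.*
2. *$\max\phi-\min\phi=R$. Thus $\phi$ rises with slope one along the four half diagonals.*
3. *At almost every point of a wall of $\phi$ (see section 2), the wall is parallel to a side of the cell.*

To prove the lower bound we raise a level $t$ from $\min\phi$ to $\max\phi$. At each level we estimate the remaining cost by the sum of area over circumradius in a Delaunay triangulation of a net of $\{\phi\le t\}$, cut off at small radii. This quantity starts at $|\Omega|/R$ and ends at zero. We show that the walls of $\phi$ pay for its decrease.

Optimality of Delaunay triangulations for other functionals is studied in [7, 14], and we use the same method of flips. Our estimate away from the walls, Proposition 4.1, is related to the concentration theorem of Tan, Wang, and Wu [17], but does not use it. Charging a cost to disjoint, nearly optimal paths has a precedent in [4].

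Section 2 describes the limit problem and gives the upper bound. Section 3 contains the geometric inequalities, and section 4 the estimate away from the walls. The two theorems are proved in sections 5 and 6. Section 7 lists open questions.

## 2. The limit problem and the upper bound

An *entropy* is a smooth map $\Sigma:S^1\to\mathbb R^2$ such that $\operatorname{div}\Sigma(\nabla\phi)=0$ for all smooth local solutions of $|\nabla\phi|=1$. Let $\mathcal A$ be the set of Lipschitz functions on $\Omega$ with $|\nabla\phi|=1$ a.e. for which every production $\operatorname{div}\Sigma(\nabla\phi)$ is a finite measure. We use three known facts.

**(F1)** [1, 6] If $E_\epsilon(\phi_\epsilon)\le C\epsilon$, a subsequence converges in $W^{1,3}$ to some $\phi\in\mathcal A$. The compensated compactness argument of [6] also shows that unit gradient fields are precompact in $L^1_{loc}$ if each entropy in a countable dense family has locally bounded productions along the sequence.

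**(F2)** [5] For $\phi\in\mathcal A$ there are a countably rectifiable set $J$ and an $\mathcal H^1$-null set $N$ with these properties. At $x\notin J\cup N$, every limit of the blow-ups $(\phi(x+r\,\cdot)-\phi(x))/r$ is linear with unit gradient. At $x\in J\setminus N$ the blow-ups converge to

$$v_x(\xi)=\cos\beta\;e\cdot\xi\pm\sin\beta\,|e^\perp\cdot\xi|,\qquad 0<\beta\le\pi/2,$$

where $e$ is a unit tangent to $J$. Each production is given on $J$ by the jump of the normal flux, and it vanishes on sets of finite length disjoint from $J$.

**(F3)** [9] A solution of $|\nabla\phi|=1$ on $\mathbb R^2$ with no entropy production is affine or has the form $c\pm|x-z|$.

We call $J$ the set of *walls*. The plus sign gives a *valley* and the minus sign a *ridge*. A wall is *level* if $\beta=\pi/2$ and *tilted* otherwise. Its *fan* consists of the directions within angle $\beta$ of $e$. A *slope* of $\phi$ at $x$ is the gradient of a linear blow-up, or one of the two gradients of $v_x$. Put

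$$\sigma_\phi=\sin^3\beta\;\mathcal H^1\llcorner J.$$

Following Jin and Kohn [10], let

$$\Sigma_1(p)=\big(p_1(1-p_2^2-p_1^2/3),\,-p_2(1-p_1^2-p_2^2/3)\big),$$

and let $\Sigma_2$ be the same map in a frame turned by $\pi/4$. Set $\mu_\phi=(\operatorname{div}\Sigma_1(\nabla\phi),\operatorname{div}\Sigma_2(\nabla\phi))$. For $H^2$ functions,

$$\mu_\phi=(1-|\nabla\phi|^2)(\phi_{11}-\phi_{22},\,2\phi_{12}).$$

On a torus the last vector has the same $L^2$ norm as $\Delta\phi$. For $\phi\in\mathcal A$ the jump formula gives $|\mu_\phi|\ge\frac43\sigma_\phi$, with equality where $\nabla\phi\in BV_{loc}$. Hence, in the setting of (F1),

$$\liminf\frac{E_\epsilon(\phi_\epsilon)}{\epsilon}\ge\frac{|\mu_\phi|(\Omega)}{\sqrt2}\ge\frac{2\sqrt2}{3}\sigma_\phi(\Omega). \tag{2.1}$$

*Proof of the upper bound in (1.2).* The Delaunay triangles of $\mathcal L$ are nonobtuse and have circumradius $R$. On the Voronoi cell of $y\in\mathcal L$ define

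$$P(x)=\max_z\,(x-y)\cdot(z-y)/R,$$

where $z$ runs over the vertices of the cell. This function is continuous, periodic, and piecewise affine, with $|\nabla P|=1$.

The segments $[y,z]$ cut $\Omega$ into rhombi. In a rhombus with half diagonals $a,b$, the walls are the two diagonals. The one of length $2b$ has $\sin\beta=a/R$, and conversely. Their cost is $2ab(a^2+b^2)/R^3=2ab/R$. Thus $\sigma_P(\Omega)=|\Omega|/R$.

Along each wall replace $\sin\beta\,|\xi|$ by $\epsilon p(\xi/\epsilon)$, where $\xi$ is the normal coordinate and $p$ is smooth, even, and equal to $\sin\beta\,|\xi|$ for large $|\xi|$. The infimum of the energy per unit length is

$$\frac{\epsilon}{\sqrt2}\int_{-\sin\beta}^{\sin\beta}(\sin^2\beta-u^2)\,du=\frac{2\sqrt2}{3}\epsilon\sin^3\beta.$$

In disks of radius $O(\epsilon)$ about the vertices, interpolate to a mollification of $P$. This costs $O(\epsilon^2)$. ∎

## 3. A functional of point sets

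A *configuration* $Z$ is a nonempty finite subset of $\Omega$, also regarded as a periodic set. Write $d_Z$ for the distance to $Z$ and $\sigma_Z$ for its wall measure. Define

$$\Phi(Z)=\sum_T\frac{|T|}{r_T},$$

where $T$ runs over the Delaunay triangles in one period and $r_T$ is the circumradius. In particular,

$$\Phi(Z)\ge|\Omega|/\max d_Z\ge|\Omega|/R. \tag{3.1}$$

### 3.1. Insertion of a point

**Lemma 3.1.** *The value $\Phi(Z)$ does not depend on the Delaunay triangulation, and $\Phi(Z\cup\{y\})\ge\Phi(Z)$.*

*Suppose in addition that four points of $Z$ form a rectangle inscribed in an empty disk, and that $y$ lies in this disk at distance $\ell$ from its boundary. Then the increase is at least $c\ell$, where $c>0$ depends only on $\mathcal L$ and the shape of the rectangle.*

*Proof.* For a positively oriented triangle with edge vectors $e_j\in\mathbb C$, put

$$\zeta(T)=\sum_j\frac{\bar e_j^{\,2}}{e_j}=\frac{16|T|^2}{e_1e_2e_3},\qquad|\zeta(T)|=\frac{4|T|}{r_T}.$$

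Interior edges cancel, so $\zeta$ is additive. Subdividing a triangle therefore cannot decrease $\sum|T|/r_T$.

Next let $ABCD$ be a convex quadrilateral. Let its diagonals meet at angle $\vartheta$, at distances $a,b,c,d$ from the vertices. Suppose $AC$ is the Delaunay diagonal, that is, $ac\le bd$. Write $\zeta_A=\zeta(DAB)$, and so on. Let $\Pi$ be the product of the four sides, and set $u=ac(b+d)$ and $v=bd(a+c)$.

We have $\zeta_B+\zeta_D=\zeta_A+\zeta_C$ and $\arg(\zeta_B/\zeta_D)=\pi+\hat A-\hat C$, with a similar formula for the other pair. Hence

$$(|\zeta_B|+|\zeta_D|)^2-(|\zeta_A|+|\zeta_C|)^2=\frac{64\sin^4\vartheta}{\Pi}\Big[v^2\cos^2\frac{\hat A-\hat C}{2}-u^2\cos^2\frac{\hat B-\hat D}{2}\Big].$$

Direct calculation gives

$$\Pi\sin\hat A\sin\hat C=ac(b+d)^2\sin^2\vartheta,\qquad\Pi|\sin(\hat A+\hat C)|=(a+c)(b+d)(bd-ac)\sin\vartheta.$$

Use $\cos^2\frac{\hat A-\hat C}{2}=\cos^2\frac{\hat A+\hat C}{2}+\sin\hat A\sin\hat C$ and the corresponding identities for $\hat B,\hat D$. The bracket becomes

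$$\frac{(a+c)^2(b+d)^2\sin^2\vartheta}{\Pi}\,(bd-ac)\Big[abcd-\frac{(bd-ac)(u^2-v^2)}{S}\Big], \tag{3.2}$$

where, by Bretschneider's relation,

$$S=4\Pi\sin^2\tfrac{\hat A+\hat C}{2}=(a+c)^2(b+d)^2-(AB\cdot CD-AD\cdot BC)^2.$$

We claim that the last bracket in (3.2) is at least $abcd/2$. We may assume $bd>ac$, $u>v$, and $d\le b$. The identities

$$bd-ac=d(b-c)-c(a-d),\qquad u-v=bc(a-d)-ad(b-c)$$

and their counterparts with $a,c$ exchanged force $d<a,c<b$. Also $u+v\le2a(a+b)(c+d)$. Thus

$$(bd-ac)(u^2-v^2)\le\tfrac12abcd\cdot4(a+b)(c+d)(a-d)(b-c),$$

and the same holds with $a,c$ exchanged. The two factors multiplying $abcd/2$ are the values of $S$ at $\cos\vartheta=\pm1$. Since $AB\cdot CD-AD\cdot BC$ is monotone in $\cos\vartheta$, $S$ is at least the smaller of them. This proves the claim. A flip to the Delaunay diagonal therefore increases the sum, and a cocircular flip preserves it.

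A point can be inserted by subdividing the triangles that contain it and then flipping edges opposite to it [8]. Pass to a fixed, sufficiently sparse sublattice and insert the translates of $y$ one at a time. This proves monotonicity.

For the last assertion, scale the disk to radius one and include the sides of the rectangle in the triangulation. If the rectangle has sides $l_1,l_2$, joining its vertices to the center multiplies its contribution by $(l_1+l_2)/2>1$. By continuity there is a fixed gain when $y$ is near the center. Otherwise choose a diagonal $BD$ at distance bounded below from $y$, and let $BCD$ be the half of the rectangle opposite $y$. This triangle is removed by a flip with $A=y$. The numbers $a,b,c,d,\sin\vartheta$ are bounded below, and $bd-ac\ge c\ell$. Now apply (3.2). ∎

### 3.2. Motion and enlargement

Fix a smooth nondecreasing $\lambda_0$ that vanishes on $[0,\frac12]$ and equals $1$ on $[1,\infty)$. For small $\delta>0$ put

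$$\lambda(r)=\lambda_0(r/\delta),\qquad W(Z)=\int\lambda(d_Z)\,d\sigma_Z.$$

Describe the boundary of the Voronoi cell of $y$ by $y+r(\theta)e^{i\theta}$. Let $\psi$ be the angle of its outer normal, chosen so that $\gamma=\theta-\psi\in(-\pi/2,\pi/2)$. Let $\alpha$ be the jump of $\psi$ at a vertex, which is the angle at $y$ of the corresponding Delaunay triangle. A degenerate vertex is counted once for each such triangle.

On an edge, $r'=r\tan\gamma$ and $\sin\beta=\cos\gamma$. Therefore

$$\begin{aligned}\int F(d_Z)\,d\sigma_Z&=\frac12\sum_y\int F\,r\cos^2\gamma\,d\theta,\\ \sum_TF(r_T)|T|&=\frac12\sum_y\int(r^2F+r^3F'\sin^2\gamma)\,d\theta.\end{aligned} \tag{3.3}$$

For the second formula, integrate the derivative of $\frac12F(r)r^2\sin\gamma\cos\gamma$ along each edge. The end terms at a vertex add up to $F(r_T)|T|$.

Taking $F=1/r$ gives $\Phi(Z)=\sigma_Z(\Omega)$. Taking $F=f$, where $f(r)=\int_r^\infty\lambda(u)u^{-2}du$, gives

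$$W(Z)=\sum_Tf(r_T)|T|-\int_\Omega f_1(d_Z)\,dx,\qquad f_1=\tfrac12(r^2f)''. \tag{3.4}$$

Here $f_1$ vanishes for $r\ge\delta$, and $|f_1'|\le C\delta^{-2}$. The sum in (3.4) is the integral of $f(d_Z)$ against the Monge–Ampère measure of the convex function $(|x|^2-d_Z^2)/2$. Hence $W$ is continuous under Hausdorff convergence.

For a function $h(\theta)$ define

$$2D_y(h)=\int\big[\lambda\,(h'\sin2\gamma-h\cos2\gamma)-r\lambda'h\big]d\theta+\sum_{\rm vertices}\lambda h\sin2\alpha.$$

Since $\sum\alpha=2\pi$,

$$|D_y(h)|\le C\Big(\sup|h|+\int|h'|\,d\theta\Big), \tag{3.5}$$

where only directions with $r\ge\delta/2$ count.

**Lemma 3.2.** *If the points move with constant velocities $v_y$, then, except at finitely many times in a bounded interval,*

$$\dot W=\sum_yD_y(v_y\cdot e^{i\theta}).$$

*Moreover, $\sum_yD_y(1)=-\int\lambda'(d_Z)\,d\sigma_Z$.*

*Proof.* The Delaunay conditions are polynomial in time, so we may work with a fixed triangulation. By linearity, let only $y$ move, with velocity $(1,0)$, so that $h=\cos\theta$.

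The barycentric coordinate of the circumcenter belonging to $y$ is $r_T^2\sin2\alpha/(2|T|)$. Hence $|T|\dot r_T=-\frac12r_T^2h\sin2\alpha$, which gives the vertex terms. If $y_j$ are the neighbors of $y$ in order, then $\frac{d}{dt}|T_j|=-\frac12v_y\times(y_{j+1}-y_j)$. Summation by parts and $r'=r\tan\gamma$ give

$$\sum_jf(r_{T_j})\tfrac{d}{dt}|T_j|=-\int\lambda\sin\gamma\sin\psi\,d\theta=\int\lambda(h\sin^2\gamma+h'\sin\gamma\cos\gamma)\,d\theta.$$

The last term of (3.4) contributes

$$\int h\int_0^rf_1'(u)u\,du\,d\theta=-\tfrac12\int h(\lambda+r\lambda')\,d\theta.$$

These three contributions add up to $D_y(h)$. The final identity follows from (3.3) with $F=\lambda/r^2$, because the three values of $\sin2\alpha$ in a triangle sum to $2|T|/r_T^2$. ∎

**Lemma 3.3.** *If $Z\subset Z'$, then*

$$W(Z)-W(Z')\le C\delta^{-2}\int_{\{d_{Z'}<\delta\}}\min(d_Z-d_{Z'},3\delta)\,dx.$$

*Proof.* First add points of $Z'$, each at distance at least $3\delta$ from the current set, for as long as possible. This leaves $\int(1-\lambda)\,d\sigma$ unchanged, so $W$ does not decrease, by Lemma 3.1. Let $d_0$ be the resulting distance function, $d_1=d_{Z'}$, and $u=d_0-d_1\in[0,3\delta]$. Put $I=\delta^{-2}\int_{\{d_1<\delta\}}u$. The last term of (3.4) changes by at most $CI$.

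Write $f(r)=g(r^2/2)$. Let $q$ interpolate linearly from $q_0=d_0^2/2$ to $q_1=d_1^2/2$, and mollify in space. Then $A=\mathrm{Id}-D^2q\ge0$, $|\nabla q|^2\le2q$, and $\dot q\le0$. Since $\operatorname{cof}A$ is divergence free,

$$\frac d{dt}\int g(q)\det A=\int\dot q\,\big[3g'\det A-g'\operatorname{tr}A-g''\operatorname{cof}A(\nabla q,\nabla q)\big].$$

The first term is nonnegative, and $|g'|+q|g''|\le C\max(\sqrt{2q},\delta)^{-3}$. After removing the mollification, we find that the sum in (3.4) decreases by at most $C\int u\omega\,d(a_0+a_1)$. Here $a_i=2-\Delta q_i\ge0$ and $\omega=\max(d_1,\delta)^{-2}$.

Set $p=1-\nabla d_0\cdot\nabla d_1\in[0,2]$, and let $\omega'$ be the derivative of $\omega$ with respect to $d_1$. Integration by parts gives

$$\int u\omega\,da_1+\int\omega d_1p=2I,\qquad\int u\omega\,da_0=\int\big[u(2\omega+\omega'd_0(1-p))+\omega d_0p\big].$$

The last integrand is at most $C\omega d_1p$ where $d_1>\delta$, and at most $4u\omega+\omega d_1p$ elsewhere. Both integrals are therefore bounded by $CI$. ∎

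For a 1-Lipschitz function $u$, define the *loss of slope*

$$e_r[u](x)=u(x)+r-\max_{\bar B(x,r)}u.$$

It is nonnegative and nondecreasing in $r$.

**Lemma 3.4.** *Let $d=d_Z$, and let $U'$ be the $\delta$-neighborhood of a Borel set $U$. Then*

$$\int_U\lambda'(d)\,d\sigma_Z\le C\delta^{-3}\int_{U'\cap\{\delta/4<d<\delta\}}e_\delta[d]\,dx.$$

*Proof.* Let $z$ lie on the edge between $y$ and $y'$, with $d(z)=r\in[\delta/2,\delta]$. Take $x=y+\tau(z-y)$ with $\frac34\le\tau<1$. For $w\in\bar B(x,\delta)$, average $|w-y|^2$ and $|w-y'|^2$ with weights $1-\tau/2$ and $\tau/2$. This gives

$$d(w)^2\le(\tau r\cos\beta+\delta)^2+\tau(2-\tau)r^2\sin^2\beta\le(\tau r+\delta)^2-\tfrac38r^2\sin^2\beta.$$

So $e_\delta[d](x)\ge c\delta\sin^2\beta$. Integrate in each cell, where $dx=\tau r\sin\beta\,d\tau\,d\mathcal H^1(z)$. ∎

### 3.3. The valley inequality

At a tilted valley, the sublevel set has a corner that advances faster than unit speed. The next lemma shows that the valley pays for this motion, whatever the shape of the corner's Voronoi cell.

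**Lemma 3.5.** *Let $0<\beta<\pi/2$ and $h=(\cos\theta-\cos\beta)_+$. If $r(\theta)\ge\delta$ for $|\theta|\le\beta$, then*

$$D_y(h)+\sin^3\beta\ge0.$$

*If also $\beta\le\pi/2-a$ and the vertices with $|\theta|\le\beta-a$ have total angle at least $a>0$, then the left side is at least a constant $g(a)>0$.*

*Proof.* Write $s=\sin\beta$, $c=\cos\beta$, and $k=\cos\theta$. Put

$$X=(1-ck)\sin\theta,\qquad b=s^2-ck,\qquad Y=-hb.$$

Then $X(\pm\beta)=\pm s^3$ and $Y(\pm\beta)=0$. The integrand of $2D_y(h)$ is $-X'\cos2\psi-Y'\sin2\psi$. Let $\psi_1<\psi_2$ be the values of $\psi$ on the two sides of a vertex. Integration by parts gives

$$D_y(h)+s^3=\int_{-\beta}^{\beta}\sin^2\psi\,dX+\sum h\sin\alpha\,\big[(1+b)\sin\psi_1\sin\psi_2+(1-b)\cos\psi_1\cos\psi_2\big].$$

Integrate the first term by parts as well, using the primitive $X-s^3$ where $\psi>0$ and $X+s^3$ where $\psi<0$. The end terms are nonnegative. It remains to examine one term for each vertex with $|\theta|<\beta$.

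We need the functions

$$U(\theta)=s^3-\sin\theta+c^3\tan\theta,\qquad F(\theta)=2k-3ck^2-c^3+2c^3k^2-2ks^3\sin\theta.$$

They satisfy

$$\partial_\beta U=\frac{3sc\sin(\beta-\theta)}{k},\qquad\partial_\beta F=3s\sin^2(\beta-\theta).$$

At $\beta=|\theta|$, the pair $(U,F)$ equals $(0,0)$ if $\theta\ge0$ and $(2s^3,4cs^4)$ if $\theta<0$. At $\beta=\pi/2$ we have $F=2kU$. The derivative of $2kU-F$ in $\beta$ has the sign of $(2+\sin\theta)c-ks$, which decreases in $\beta$ and is negative at $\pi/2$. Consequently

$$0<F<2kU\qquad(|\theta|<\beta<\pi/2). \tag{3.6}$$

*Case 1: $0\le\psi_1<\psi_2$.* The vertex term is $\sin\alpha\;Q(e^{i\psi_1},e^{i\psi_2})$, where $Q$ is the symmetric bilinear form

$$Q=h\big[(1+b)\sin\psi_1\sin\psi_2+(1-b)\cos\psi_1\cos\psi_2\big]+(s^3-X)\sin(\psi_1+\psi_2).$$

Both arguments lie in the cone spanned by $n_0=1$ and $n_1=ie^{i\theta}$. We compute

$$Q(n_0,n_0)=c(k^2-c^2),\qquad Q(n_0,n_1)=kU,\qquad Q(n_1,n_1)=F.$$

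All three are positive. The case $\psi_2\le0$ is symmetric.

*Case 2: $\psi_1<0<\psi_2$.* Put $p=\cot|\psi_1|$ and $q=\cot\psi_2$. The vertex term, divided by $\sin^2\psi_1\sin^2\psi_2$, is

$$(1+q^2)(s^3+X)+(1+p^2)(s^3-X)+h(p+q)\big[(1-b)pq-(1+b)\big].$$

Since $|\gamma|\le\pi/2$, we can write $p=\tan\theta+\xi_+$ and $q=-\tan\theta+\xi_-$ with $\xi_\pm\ge0$. The expression becomes

$$h(1-b)\xi_+\xi_-(\xi_++\xi_-)+\sum_\pm\Big[U(\pm\theta)\big(\xi_\pm^2+k^{-2}\big)-k^{-2}F(\pm\theta)\xi_\pm\Big].$$

This is positive by (3.6).

Under the additional hypotheses, compactness bounds each term in Case 1 below by $c(a)\alpha$. At most one vertex falls under Case 2, and its term is bounded below when $\alpha\ge a/2$. ∎

## 4. Loss of slope away from the walls

Functions in $\mathcal A$ need not have $BV$ gradients. The following estimate takes the place of that regularity.

**Proposition 4.1.** *For $\phi\in\mathcal A$ there are a constant $C$ and a finite measure $\mathfrak n$, with $\mathfrak n\llcorner J\ll\mathcal H^1$, such that for every compact $J'\subset J$,*

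$$\limsup_{M\to\infty}\limsup_{\delta\to0}\ \delta^{-2}\int_{\{\operatorname{dist}(x,J')>M\delta\}}e_\delta[\phi]\,dx\le C\,\mathfrak n(J\setminus J').$$

*Proof.* Write $e_r=e_r[\phi]$. Let $\mathfrak n$ be $\sigma_\phi$ plus a convergent series, with positive weights, of the total variations of the productions of a countable dense family of entropies.

*Step 1: peaks.* Call $(x,r)$ *heavy* if $\mathfrak n(B(x,Lr))>r/L$. For $L$ large, if $(x,r)$ is not heavy and $e_r(x)\ge r/2$, then

$$e_{2r}(x)>r,\qquad\phi(y)<\phi(x)\ \text{ for }2r\le|y-x|\le4r. \tag{4.1}$$

Indeed, by (F1) and (F3), rescaled counterexamples would converge to $|z|-|y-z|$ with $|z|\le\frac12$. This function satisfies both inequalities strictly.

Let $O_\rho$ be the union of the balls $B(x,Lr)$ over heavy pairs with $r\le\rho$. On $\bigcap_\rho O_\rho$ the upper linear density of $\mathfrak n$ is bounded below, so this set has finite length. By (F2),

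$$\lim_{\rho\to0}\mathfrak n(O_\rho\setminus J')\le\mathfrak n(J\setminus J'). \tag{4.2}$$

Let $S$ be the set of $x$ with $e_r(x)\ge r/2$ for some $r\in[\delta,2\delta]$. Let $X$ be a maximal $4\delta$-separated subset of $S$. For $x\in X$ fix such an $r$, and let $j$ be the first index for which $(x,2^jr)$ is heavy. It exists by (4.1) and periodicity.

Two points of $X$ with the same $j$ are at least $2^j\delta$ apart, since otherwise (4.1) would make each lower than the other. Their heavy balls therefore have bounded overlap. For any collection of these points, $\delta$ times their number is at most $C2^{-j}$ times the $\mathfrak n$-measure of the union of their balls.

Since $\mathcal H^1(N)=0$, there is a measure $\nu_N$ of mass at most $\delta$ such that each $x\in N$ has arbitrarily small radii with $\nu_N(B(x,r))\ge r$. Put

$$\nu=\sigma_\phi+\mathfrak n\llcorner O_\delta+\delta\,\mathcal H^0\llcorner X+\nu_N+\delta\,dx.$$

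The mass of $\nu$ stays bounded. By (4.2) and the count above,

$$\limsup_{\delta\to0}\nu\{\operatorname{dist}(\cdot,J')>M\delta\}\le C\,\mathfrak n(J\setminus J')+C/M. \tag{4.3}$$

*Step 2: ascending chains.* Every $x\notin S$ admits a radius $r\le\delta$ such that

$$e_r(x)\le r/2,\qquad r\le\max(\delta^3,2e_r(x)),\qquad e_r(x)\le\delta^2r+Cr^{1/3}\nu(B(x,Lr))^{2/3}. \tag{4.4}$$

If $e_r(x)\ge r/2$ for some $r<\delta$, take the largest such $r$. Then equality holds, and $(x,r)$ is heavy by (4.1). Otherwise a suitable very small radius works:

- off $J\cup N$ we have $e_r=o(r)$;
- on $J\setminus N$ we have $\lim e_r/r\le\sin^2\beta$, and $\sigma_\phi$ has linear density $\sin^3\beta$, after enlarging $N$ by a null set;
- on $N$ we use $\nu_N$.

Starting from any $x$, move repeatedly to a maximum point of $\phi$ in the ball given by (4.4). Pass to limits at limit ordinals. A step of radius $r_i$ gains height at least $r_i/2$, so there are only countably many steps. Stop when $\ell=\sum r_i\ge\delta$ or when the chain reaches $S$.

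In the first case let $q(x)$ be the endpoint and put $w(x)=\max(\delta^3,\sum e_{r_i}(x_i))$. In the second case set $q(x)=x$ and $\ell=w(x)=\delta$. In both cases,

$$|q-x|\le\ell\in[\delta,2\delta],\qquad\phi(q)\ge\phi(x)+\ell-w,\qquad e_\delta(x)\le w\le\delta.$$

Consider the ellipse $G(x)=\{y:|x-y|+|y-q|\le\ell+(4L+9)w\}$. We claim that

$$w(x)^{3/2}\le C\delta^{1/2}\nu(G(x)). \tag{4.5}$$

In the second case $G(x)$ contains a point of $X$, which suffices. In the first case it contains all the balls $B(x_i,Lr_i)$. Let $m$ be the maximal function of the image of $\nu\llcorner G(x)$ under $\phi$. The intervals $(\phi(x_i),\phi(x_i)+r_i/2)$ are disjoint, and on the $i$th one $\nu(B(x_i,Lr_i))\le Cr_im$. The weak $L^1$ bound for $m$ gives

$$\sum_ir_i^{1/3}\nu(B(x_i,Lr_i))^{2/3}\le C\int_{\phi(x)}^{\phi(x)+2\delta}m^{2/3}\le C\delta^{1/3}\nu(G(x))^{2/3}.$$

The remaining error $O(\delta^3)$ is absorbed because the term $\delta\,dx$ makes $\nu(G(x))\ge c\delta^4$. This proves (4.5).

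*Step 3: covering.* The function $\rho(x,y)=|x-y|+\phi(x)-\phi(y)$ is nonnegative and satisfies the triangle inequality. For $y\in G(x)$ we have $\rho(x,y)+\rho(y,q(x))\le Cw(x)$.

Call $p$ *stable* if $w(q(p))\le2w(p)$. Greedily choose stable points $p_j$ with disjoint ellipses, so that the ellipse of every stable $p$ meets some $G(p_j)$ with $w_j:=w(p_j)\ge w(p)/2$.

Given $x$, let $p=q^n(x)$ be its first stable iterate, and choose $j$ accordingly. Put $q_j=q(p_j)$ and $q_j'=q(q_j)$. Since $w$ more than doubles at each earlier iterate,

$$w(x)\le2^{1-n}w_j,\qquad|x-q_j|\le C(n+1)\delta,$$

$$|x-q_j|+|q_j-q_j'|-|x-q_j'|\le\rho(x,q_j)+\rho(q_j,q_j')\le Cw_j.$$

If $w_j\le\delta/4$, then $|q_j-q_j'|\ge\delta/2$, and $x$ lies within $C(n+1)\sqrt{\delta w_j}$ of the line through $q_j,q_j'$. Thus $x$ belongs to a rectangle, depending only on $j$ and $n$, of area at most $C(n+1)^2\delta^{3/2}w_j^{1/2}$. This conclusion is immediate if $w_j>\delta/4$.

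Sum over the rectangles and use (4.5). The integral in the proposition is at most

$$C\delta^2\sum_n2^{-n}(n+1)^2\,\nu\{\operatorname{dist}(\cdot,J')>(M-C(n+1))\delta\}.$$

Now apply (4.3). ∎

## 5. The lower bound

Let $\phi\in\mathcal A$, normalized by $\min\phi=0$, and put $K_t=\{\phi\le t\}$.

**Proposition 5.1.**

(a) *$\Phi(Z)\le\sigma_\phi(\Omega)$ for every configuration $Z\subset K_0$.*

(b) *For $t>0$, the wall measure of $\operatorname{dist}(\cdot,K_t)$ on $\Omega\setminus K_t$ has mass at most $\sigma_\phi\{\phi\ge t\}$.*

Part (a), together with (F1), (2.1), and (3.1), completes the proof of Theorem 1.1.

*Proof. Step 1: parameters.* By the theorems of Lusin and Egorov, we can exhaust $J$ in measure by finite disjoint unions $J'$ of compact *pieces* with these properties:

- Each piece lies inside a $C^1$ arc tangent to $e$.
- On each piece, $v_x$ is continuous and the blow-ups converge uniformly.
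- A piece consists only of ridges, only of level valleys, or only of tilted valleys whose $e$ agrees with the orientation of the arc.

In case (a) we also take $J'$ disjoint from $Z$.

We use a large number $M$, a small number $\kappa$, and levels $t_n=t_0+n\eta$, where $\eta=\kappa\delta$. The limits are taken in the order $\delta\to0$, $\kappa\to0$, $M\to\infty$, $J'\uparrow J$. Constants $C'$ may depend on $J'$ and $M$, but not on $\kappa$.

Let $\Gamma$ be the part of the arcs within arclength $\rho_\delta\delta$ of their pieces, where $\rho_\delta\to\infty$ slowly. Then $\mathcal H^1(\Gamma\setminus J')\to0$, and $\Gamma$ has $o(1/\delta)$ endpoints. On each ball of radius $(M+10)\delta$ centered on $\Gamma$, the function $\phi$ differs from a translate of the local model $v$ by at most $\omega_\delta\delta$, where $\omega_\delta\to0$.

Call a point of a level valley arc *bad* if its height is within $2\omega_\delta\delta$ of some $t_n$. As $t_0$ ranges over an interval of length $\eta$, the mean length of the bad set is $O(\omega_\delta/\kappa)$. So this length is $o(1)$ for all but a vanishing fraction of the choices of $t_0$. We use such a choice.

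*Step 2: the evolution.* We construct fine nets $Z_n\subset K_{t_n}$. The passage from $Z_n$ to $Z_{n+1}$ has three stages.

(i) For $0\le s\le\eta$, replace each $y\in Z_n$ by the points $y+sv$. Here $v$ runs over a fine finite net of the open unit disk and over the $m$th roots of unity.

On each tilted valley component of $\Gamma$ that meets $\{\phi=t_n\}$, choose one point $y$ of height $t_n$, which we include in $Z_n$. Add the *tip* $y+se/c_1$, where $c_1=\cos\beta+\kappa$, and $e,\beta$ are taken at a nearest point of the piece. For small $\delta$, all points end in $K_{t_{n+1}}$.

(ii) Mark points at spacing $\eta$ on the level valley arcs. Insert those whose height lies in $(t_n,t_{n+1}]$.

(iii) Enlarge the resulting set to a fine net $Z_{n+1}$ of $K_{t_{n+1}}$.

In case (a), take $t_0\in(-\eta,0)$ and $Z_0=Z$, and omit the first stage (i). In case (b), take $t_0\in(t,t+\eta)$. The last set is a fine net of $\Omega$, for which $W=0$.

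For large $m$, the cells of points with $|v|<1$ do not reach radius $\delta/2$. On the cell of a point moving with a root of unity, $h=v\cdot e^{i\theta}$ satisfies $h=1+O(m^{-2})$ and $h'=O(m^{-1})$ at such radii. Replacing $h$ by $1$ on these cells thus changes $\dot W$ by an amount that tends to zero with $1/m$. We choose the nets and $m$ successively so that all discretization errors sum to $o(1)$.

Lemma 3.2 now gives

$$W(Z_0)\le Q+V_1+V_2+U+o(1). \tag{5.1}$$

Here $Q$ is the time integral of $\int\lambda'(d)\,d\sigma$ over all stages (i). The term $V_1$ is the time integral of $-\sum_{\rm tips}D(h-1)$. The terms $V_2$ and $U$ are the total decreases of $W$ in stages (ii) and (iii), and we bound $U$ by Lemma 3.3.

In the estimates below, the contribution of a ball of radius $\delta$ is $O(\delta)$ for fixed $\kappa$ and $J'$. Neighborhoods of size $O(\delta)$ of the endpoints and of the bad set therefore contribute $o(1)$, and we disregard them.

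*Step 3: the region $\operatorname{dist}(x,\Gamma)>M\delta$.* Put $d_n=\operatorname{dist}(\cdot,K_{t_n})$, with $d_n=\infty$ if this set is empty. For $x\notin K_{t_n}$,

$$\phi(x)\le t_n+d_n(x),\qquad t_n+\min(d_n(x),5\delta)-\phi(x)\le e_{5\delta}[-\phi](x). \tag{5.2}$$

During stage (i), the distance function near the relevant points is $d=(d_n-s)_+$. By (5.2), $e_\delta[d]\le e_\delta[\phi]+e_{5\delta}[-\phi]$ where $\delta/4<d<\delta$. Each $x$ spends time at most $\delta$ in this range. Lemma 3.4 bounds this part of $Q$ by

$$C\delta^{-2}\int_{\{\operatorname{dist}(x,J')>(M-1)\delta\}}\big(e_\delta[\phi]+e_{5\delta}[-\phi]\big)dx. \tag{5.3}$$

For $U$ we must sum $\min\{(d_n-\eta)_+-d_{n+1},3\delta\}$ over those $n$ with $d_{n+1}(x)<\delta$. The first term is at most $e_{5\delta}[-\phi](x)$, by (5.2). Each later nonzero term is at most $(t_n+d_n)-(t_{n+1}+d_{n+1})$. These telescope, and (5.2) bounds their sum by the same quantity.

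So this part of $U$ is also bounded by (5.3), with $C$ independent of $\kappa$. By Proposition 4.1, applied to $\pm\phi$, the expression (5.3) vanishes in the limit.

*Step 4: $Q$ and $U$ near $\Gamma$.* For any configuration,

$$\sigma_Z=\frac{\sin^2\beta}{2d_Z}\,\big(2-\Delta(d_Z^2/2)\big).$$

The measure in parentheses is nonnegative and converges weakly when the distance functions converge uniformly. Also $2d_Z\sin\beta$ is the distance between two nearest points, and limits of nearest points are nearest points. After rescaling by $\delta$, we may therefore bound $Q$ from above using the local models. The integrand for $U$ converges uniformly. There are three models.

At a ridge, the distance function at level $t$ is $(v-t)_+$. Since $\int\lambda'=1$, the contribution to $Q$ is at most $\sin^3\beta$ per unit length. The contribution to $U$ is zero.

At a level valley, the set in stage (i) is empty or a strip, so $Q$ receives nothing. Only the step that crosses the valley contributes to $U$. Its integrand is $O(\kappa)$, which gives $O(\kappa)$ per unit length.

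At a tilted valley, the sublevel sets are convex wedges. The set in stage (i) is the $s$-neighborhood of a wedge, together with the tip. Two nearest points in this set are at most $C'\kappa$ apart, so $Q$ receives at most $C'\kappa^2$ per unit length. The tip ends within $C'\kappa^2$ of the next vertex. Hence the integrand for $U$ is at most $C'\kappa^2$ in the fan of that vertex, at most $C'\kappa$ on two strips of width $C'\kappa$, and zero elsewhere. There are $O(1/\kappa)$ steps per unit length.

Summing along $\Gamma$, the part of $Q+U$ near $\Gamma$ is at most

$$\sigma_\phi(\text{ridge pieces})+C'\kappa+o(1). \tag{5.4}$$

*Step 5: $V_1$ and $V_2$.* At a tip, measure $\theta$ from $e$, so that $h-1=(\cos\theta-c_1)/c_1$. A point of its cell is at least as close to the tip as to $B(y,s)$. Hence $\cos\theta\ge c_1-C'\kappa$ wherever $r\ge\delta/2$. Put $c_2=c_1+\kappa$. By (3.5), we may replace $\cos\theta-c_1$ by $(\cos\theta-c_2)_+$ at a cost $C'\kappa$.

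Suppose $s\ge\kappa\eta$, $\cos\theta\ge c_2$, and $r\le\delta$. Near $y$, the set $K_{t_n}$ lies within $o(\delta)$ of the model wedge. The point with polar coordinates $(r,\theta)$ about the tip therefore has distance at least $r+s(c_2/c_1-1)-o(\delta)>r$ from the other moving points. So Lemma 3.5 applies and gives

$$-D(h-1)\le\frac{\sin^3\beta}{\cos\beta}+C'\kappa.$$

For $s<\kappa\eta$ use (3.5). Consecutive starting points on a component are $(1+o(1))\eta/\cos\beta$ apart. It follows that

$$V_1\le\sigma_\phi(\text{tilted valley pieces})+C'\kappa+o(1). \tag{5.5}$$

In stage (ii), write $W=\Phi-\int(1-\lambda)\,d\sigma$ and use Lemma 3.1. The decrease is at most the wall measure of the new edges within distance $\delta$ of the inserted points. For small $\delta$, these edges lie on bisectors of consecutive marked points. The entire bisector of two points at distance $2a$ has mass $\int a^3(a^2+u^2)^{-3/2}du=2a$. Hence

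$$V_2\le\sigma_\phi(\text{level valley pieces})+o(1). \tag{5.6}$$

*Step 6: conclusion.* In case (a), $W(Z)=\Phi(Z)$ for small $\delta$, and (5.1)–(5.6) give the result.

In case (b), only the parts of $\Gamma$ with $\phi\ge t-O(\delta)$ contribute, and $Z_0\to K_t$. The gradients of the distance functions converge a.e. outside $K_t$. There they are locally $BV$, so $\sigma=\frac34|\mu|$. Lower semicontinuity of total variation gives (b). ∎

## 6. Saturated profiles on a rectangle

Let $\mathcal L$ be rectangular, with diagonals $2Re_1$ and $2Re_2$. Call $\phi\in\mathcal A$ a *ground state* if $\sigma_\phi(\Omega)=|\Omega|/R$. The limits in Theorem 1.2 exist by (F1) and are ground states.

Normalize $\min\phi=0$ and put $H=\max\phi$. Let $r_t=\max\operatorname{dist}(\cdot,K_t)$. A *largest disk* at level $t$ is an open disk of radius $r_t$ that misses $K_t$. Its *contacts* are the points of $K_t$ on its boundary.

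We shall twice use the following observation. For a ground state, the proof of Proposition 5.1(a) cannot be improved by a positive amount independent of $\delta,\kappa,M,J'$, since that would give $\sigma_\phi(\Omega)>|\Omega|/R$.

**Lemma 6.1.** *A ground state has exactly one minimum point and one maximum point in $\Omega$.*

*Proof.* The open circumdisk of a cell contains the whole closed cell except its corners. So every two-point configuration has $\max d_Z<R$, and hence $\Phi(Z)>|\Omega|/R$. Apply Proposition 5.1(a) to $\pm\phi$. ∎

**Lemma 6.2.** *Let $\phi$ be a ground state. For a.e. $t\in(0,H)$, every contact of every largest disk is either outside $J\cup N$ or a tilted valley point. In both cases the unit vector from the contact toward the center is a slope of $\phi$ there.*

*Proof.* The images under $\phi$ of $N$ and of the level walls are null, the latter by the area formula. Discard these levels. At a contact, every blow-up is nonnegative on the half plane facing the center. This excludes tilted ridges and proves the assertion off $J$. At a tilted valley, it shows that the direction of the center lies in the fan.

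Let $Y$ be the set of valley contacts for which this direction is interior to the fan. Suppose $|\phi(Y)|>0$. Choose a piece $Y_0\subset Y$ and $a>0$ such that $|\phi(Y_0)|>0$ and, on $Y_0$, we have $r_t\ge a$, $\beta\le\pi/2-a$, and the center lies within angle $\beta-a$ of $e$.

Run the construction of section 5 with $Y_0$ among the pieces. By averaging, choose $t_0$ so that

$$\eta\,\#\{n:t_n\in\phi(Y_0)\}\ge|\phi(Y_0)|/2.$$

At each of these levels, start a tip from a point $y\in Y_0$.

The cell of this tip has radius at most $r_{t_n}+o(1)$. Fix a small $a'>0$, and let $x$ be the point at distance $r_{t_n}-a'$ from $y$ toward the center. For small $\kappa$ and $\delta$, the cell contains $x$. Indeed, $y$ is the nearest point of $K_{t_n}$ to $x$, and the tip approaches $x$ faster than unit speed. The other tips start at a fixed distance from $y$, by the uniform convergence of the blow-ups.

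Now $(\log r)'=\tan\gamma$, and $\gamma$ increases at unit rate apart from its jumps $-\alpha$. Suppose the vertices within angle $a/2$ of the direction of $x$ had total angle less than $a/8$. Then the radius at one end of this interval would be at least $e^{a^2/16}(r_{t_n}-a'-o(1))$. This is impossible for small $a'$.

So the strict part of Lemma 3.5 applies to all these tips. It improves (5.5) by at least $g(a/8)|\phi(Y_0)|/4$, a contradiction. ∎

**Lemma 6.3.** *Let $\phi$ be a ground state. For a.e. $t\in(0,H)$, the largest disk has a unique center $z$ in $\Omega$, and the four points $z\pm r_te_1$, $z\pm r_te_2$ are contacts.*

*Proof.* Put $d=\operatorname{dist}(\cdot,K_t)$ and $\phi^t=\min(\phi,t)+d$. We first check that $\phi^t$ is a ground state for a.e. $t$.

For a.e. $t$ we have $|\{|\phi-t|<h\}|=O(h)$. By the coarea formula, we may also assume that $\phi$ is differentiable with unit gradient at $\mathcal H^1$-a.e. point of $\{\phi=t\}$. Then $\phi^t$ is differentiable at those points too.

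Outside $K_t$, every entropy production of $d$ is bounded by a multiple of its wall measure, by the $BV$ chain rule. That measure is finite by Proposition 5.1(b). Multiplying the fluxes by the cutoffs $\min(1,(t-\phi)_+/h)$ and $\min(1,(d/h-1)_+)$, and letting $h\to0$, shows that $\phi^t\in\mathcal A$. Proposition 5.1(b) then gives $\sigma_{\phi^t}(\Omega)\le\sigma_\phi(\Omega)$.

Thus $\chi=\max\phi^t-\phi^t$ is a ground state. By Lemma 6.1 it has a single zero $z$. Let $S=\{n\in S^1:z+r_tn\in K_t\}$. Near $z$ we have $\chi=r_t-d$, so

$$\max_{n\in S}n\cdot\xi-C|\xi|^2\le\chi(z+\xi)\le\max_{n\in S}n\cdot\xi+o(|\xi|). \tag{6.1}$$

Slopes of $\chi$ at points tending to $z$ accumulate only in $S$.

Let $s\to0$ through levels at which Lemma 6.2 holds for $\chi$. The set $C_s=\{\chi\le s\}$ shrinks to $z$; let $\ell$ be its diameter. A largest disk for this set has radius $\rho\ge R-\ell$, and its center is within $O(\ell)$ of $z+Re_1$ modulo $\mathcal L$.

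The contact directions of this disk are close to $\pm e_1,\pm e_2$, and their convex hull contains zero. Along a subsequence they therefore include a pair tending to, say, $\pm e_1$. Lemma 6.2 implies $\pm e_1\in S$. Using these two contacts and (6.1), we obtain

$$2\rho\ge2R-2s-C\ell^2.$$

On the other hand, for $y,y'\in C_s$ the disk misses their translates at opposite corners of the cell. Hence

$$2\rho\le2R-e_i\cdot(y-y')+C\ell^2,\qquad i=1,2.$$

So $C_s$ has width at most $2s+C\ell^2$ in both directions, and consequently $\ell=O(s)$.

The set $C_s$ contains $z\pm se_2$. If one of $\pm e_2$ were missing from $S$, then (6.1) would make its width in that direction at least $(2+a)s$ for some $a>0$. This is a contradiction. ∎

*Proof of Theorem 1.2.* Consider $T(t)=t+r_t$. This function is nonincreasing, because $K_{t+s}$ contains the $s$-neighborhood of $K_t$. By Lemma 6.1, $T(0+)=R$ and $T(H-)=H$. We show that $T$ is constant.

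*The derivative vanishes a.e.* Take a level $t$ at which Lemmas 6.2 and 6.3 hold and $K_t$ is Hausdorff continuous. Let $y=z+r_tn$ be one of the four diagonal contacts. There is $y'\in K_{t-h}$ with

$$|y'-y|=O(h),\qquad(y'-y)\cdot n=h+o(h).$$

To find it, move along $n$ if $y\notin J$, and along $-e$ if $y$ is a valley point. In the latter case $-e\cdot n=\cos\beta$ by Lemma 6.2.

The center $z_h$ of a largest disk at level $t-h$ tends to $z$. Comparison with the four points $y'$ gives

$$r_{t-h}\le r_t+h+o(h)-c|z_h-z|+C|z_h-z|^2\le r_t+h+o(h).$$

Hence $T'=0$ a.e.

*There is no singular part.* Suppose $-dT$ has mass $m_0>0$ on a compact interval in $(0,H)$. Run the construction of section 5 so that Lemma 6.3 holds at each $t_n\in(0,H)$, and include the four contacts in $Z_n$. Put $\ell_n=T(t_n)-T(t_{n+1})$. Since $dT$ is singular, for any fixed $M'$ the steps with $\ell_n\ge M'\delta$ satisfy $\sum\ell_n\ge m_0/2$ when $\delta$ is small.

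In such a step, $K_{t_{n+1}}$ contains a point at depth at least $\ell_n$ in the largest disk of level $t_n$. Insert this point before stage (i) and keep it at rest. For $M'\ge3$, the insertion leaves $\int(1-\lambda)\,d\sigma$ unchanged. So it increases $W$ by at least $c\ell_n$, by Lemma 3.1.

Keeping the point at rest costs at most $C\eta$, by (3.5). The other estimates for this step are affected only within distance $O(\delta)$ of the point. For large $M'$ this region contains no tip, and the estimates change by at most $C''\delta$, with $C''$ independent of $M'$. For large $M'$ the total net gain is at least $cm_0/4$, a contradiction.

Thus $H=R$. Since $\phi$ is 1-Lipschitz, its maximum point has distance at least $R$ from every translate of its minimum point. It is therefore the center of the cell. This proves assertions 1 and 2.

For assertion 3, the half diagonals cut $\Omega$ into two rhombi. At interior points of their sides, $\phi$ is squeezed between two tangent cones. It is therefore differentiable there, with the same gradient as the pyramid $P$. Because $|\nabla\phi|=1$, these are Lebesgue points of $\nabla\phi$. By (F2), $\mu_\phi$ does not charge the sides.

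The divergence theorem now shows that the first components of $\mu_\phi$ and $\mu_P$ have the same integral over each rhombus. For $P$ this component has one sign in each rhombus and total variation $\frac43|\Omega|/R$. But (2.1) gives $|\mu_\phi|(\Omega)\le\frac43|\Omega|/R$. So the second component of $\mu_\phi$ vanishes. On a wall at angle $\vartheta$ to a side of the cell, its density is $\pm\frac43\sin^3\beta\sin2\vartheta$. Hence $\sin2\vartheta=0$ a.e. on $J$. ∎

## 7. Concluding remarks

We have determined the leading-order minimum of the slope selection energy on every flat two-torus. On a rectangle, limits of minimizers have a single highest and a single lowest point, in agreement with the final state computed in [16]. On a square of side $L$, a sawtooth with one ridge and one valley has $\sigma=2L$, whereas the pyramid has $\sigma=\sqrt2L$.

Three questions remain. First, the limit problem has more than one ground state: both $P$ and $\operatorname{dist}(\cdot,\mathcal L)$ are optimal. Deciding which profiles exact minimizers approach requires the next term in $\epsilon$. Second, our results concern minimizers, and we do not prove that the flow reaches one from typical data. Third, every $\phi\in\mathcal A$ satisfies $\max\phi-\min\phi\le R$. We do not know whether the stronger bound $\sigma_\phi(\Omega)\ge|\Omega|/(\max\phi-\min\phi)$ holds. It would give a sharp relation between energy and mound height before saturation.
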